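\documentclass[10pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\epsilon}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mPi}{\boldsymbol\Pi}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vy}{\mathbf{y}_\epsilon}
\newcommand{\vv}{\mathbf{v}_\epsilon}
\newcommand{\vpi}{\boldsymbol\pi}
\newcommand{\wt}{\widetilde{w}_\epsilon}
\newcommand{\Fh}{\overline{F}_h}
\newcommand{\Fe}{\overline{F^e_h}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Inv}{\mathcal{I}}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}[section]
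\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{toybeginning}{\paragraph{\textsl{Running example}}}{\hfill$\blacksquare$\medskip}
\newenvironment{toy}{\paragraph{\textsl{Running example (continued)}}}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Limits to the accuracy of corrected phase-type approximations\\ for queues with power-law service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a corrected phase-type approximation can match the delay distribution of the MArP/G/1 queue, when a small fraction $\eps$ of the service times is heavy-tailed and the rest is of phase type. We allow $k$ heavy-tailed corrections, $n$ phases, and arbitrary signed coefficients. For a shifted Pareto tail of index $1+a$, where none of $a,2a,\dots,(k+1)a$ is an integer, the smallest possible uniform relative error is
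\[
 \eps^{k}\,(\log 1/\eps)^{-ka}\,\exp\Big(-\big(\pi+o(1)\big)\sqrt{k(k+1)(k+2)\,a\,n}\Big),\qquad n\to\infty,
\]
uniformly in small $\eps$. In the limit $\eps\to0$, the corresponding lower bound holds for every regularly varying tail with such an index. Examples show that the condition on the index cannot be dropped.
\end{abstract}

\section{Introduction}\label{s.intro}
The delay distribution of a single server queue with a Markovian Arrival Process (MArP) is easy to compute when the service times are of phase type. Under heavy-tailed service times one usually has to approximate, and a phase-type approximation then loses all relative accuracy in the tail. A remedy is to add a correction term that contains the heavy-tailed distribution. In this paper, we determine how much accuracy this remedy can deliver.

Corrected phase-type approximations are due to Vatamidou, Adan, Vlasiou and Zwart, who treat Poisson arrivals in \cite{VAVZ13} and the MArP in \cite{VAVZ14}. In their model, a service time is heavy-tailed with a small probability $\eps$ and of phase type otherwise. They expand the delay distribution in $\eps$ and keep two terms. The outcome is a combination of convolutions of phase-type variables with at most one heavy-tailed variable, and its relative error at the tail is $O(\eps)$. The method has been carried over to Gerber--Shiu functions \cite{GA19,PV20}, and it has been combined with simulation \cite{ABV20}. Both \cite{VAVZ14} and \cite{PV20} point out that further terms of the expansion can be kept. All these studies analyze particular approximations.

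There are three natural ways to try to do better. One can choose coefficients other than those of the expansion, one can use more phases, and one can allow up to $k$ heavy-tailed variables in each convolution. We consider all three together. Let $\Err_{k,n}(\eps)$ be the least relative error, uniform over all values of the delay, that can be achieved with $k$ corrections and $n$ phases. Here the number of phases is the degree of the rational functions in the Laplace transform of the approximation. No positivity is imposed, and the coefficients may depend on the model in any way.

Suppose that the heavy tail is $(1+t)^{-1-a}$ and that none of $a,2a,\dots,(k+1)a$ is an integer. We prove that for every $\theta\in(0,1)$ there is a constant $C$ such that, for all small $\eps$ and all $n\geq n_0$,
\begin{equation}\label{e.main}
 C^{-1}e^{-(1+\theta)c_k\sqrt n}\ \leq\ \frac{\Err_{k,n}(\eps)}{\eps^k(\log 1/\eps)^{-ka}}\ \leq\ Ce^{-(1-\theta)c_k\sqrt n},
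 \qquad c_k=\pi\sqrt{k(k+1)(k+2)a}.
\end{equation}
Take $k=1$, as in \cite{VAVZ14}. For these Pareto tails, the error $O(\eps)$ can be improved with a bounded number of phases, but by exactly a factor $(\log1/\eps)^{a}$. To reach the error $\eps^2$, asymptotically $(\log 1/\eps)^2/(6\pi^2a)$ phases are necessary and sufficient. As $\eps\to0$, the lower bound extends to all regularly varying tails with an admissible index. Some condition on the index is needed. Indeed, the test distribution of \cite{VAVZ14} has $a=1/2$, and we show that for it one correction and finitely many phases give the delay distribution exactly.

The reason for the logarithm is as follows. The heavy-tailed customers dominate the delay distribution only from delays of order $\log 1/\eps$ onwards; a similar crossover occurs in heavy traffic \cite{OBG11}. Beyond that point, the interaction of $k+1$ heavy-tailed customers contributes a term of order $\eps^{k+1}t^{-(k+1)a}$. In terms of transforms, one has to approximate $s^{(k+1)a}$ near the origin by a combination of $1,s^a,\dots,s^{ka}$ with rational coefficients. We solve this problem with its exact exponent. For the lower bound, we continue the error analytically around the origin. It cannot be small on $k+2$ consecutive sheets, and a potential-theoretic argument converts this fact into a count of phases. For the upper bound, we use a trapezoidal rule whose kernel cancels the leading aliasing terms.

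The question of how many phases a given accuracy requires was studied for uncorrected approximations in \cite{VAVZacc}. The closest mathematical results concern the case without corrections too. Root-exponential rates for rational approximation of a branch point go back to Newman \cite{New64}, and Stahl \cite{Sta93} found the exact asymptotics for $x^\alpha$. Recently, Darrow \cite{Dar26} proved that the best approximation of $t^{-\alpha}$ on $[1,\infty)$ by $n$ real exponentials has the exponent $\pi\sqrt{2\alpha n}$, as predicted by Braess and Hackbusch. These lower bounds do not apply once the approximation contains a branch point of its own. We borrow the logarithmic trapezoidal rule and the tapered spacing of the poles from \cite{TW14,HHT23}. The comparison of several sheets is familiar from Hermite--Pad\'e approximation \cite{Nut84}, and the subharmonic function that we use is modeled on Cartan's characteristic of a holomorphic curve. To our knowledge, no lower bound for the class of corrected approximations was known, and the exponent $c_k$ is new for every $k\geq1$.

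Section~\ref{s.model} describes the model and the class of approximations. Section~\ref{s.lower} contains the lower bounds, Section~\ref{s.upper} the matching upper bound, and Section~\ref{s.exceptional} the exceptional indices. We conclude in Section~\ref{s.conclusions}. Appendix~\ref{appA} develops the approximation theory that we need, and Appendix~\ref{appB} proves the results of the main text. A running example with Poisson arrivals illustrates the formulas.

\section{Presentation of the model}\label{s.model}
Customers arrive at a FIFO single server queue according to a MArP. Its background process $\{J_t\}$ has a finite state space and an irreducible intensity matrix $\mD=\Da+\Db$, where $\Db\neq\mathbf 0$ collects the transitions that bring a customer. Let $\vpi$ be the stationary vector of $\mD$ and $\ve$ the column vector of ones. The arrival rate is $\lambda=\vpi\Db\ve$, and we set $\vd=\Db\ve/\lambda$.

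The service times are i.i.d., independent of the arrivals, with distribution
\[
 G_\eps=(1-\eps)F_p+\eps F_h .
\]
Here $F_p$ is of phase type with mean $\mu_p>0$, and $F_h$ is heavy-tailed with mean $\mu_h<\infty$. We assume that $\rho=\lambda\mu_p<1$, so that the load $\rho_\eps=(1-\eps)\rho+\eps\lambda\mu_h$ is below one for small $\eps$. The stationary delay is $W_\eps$, its Laplace--Stieltjes transform (LST) is $\wt$, and $\psi_\eps(t)=\pr(W_\eps>t)$. We write $F_h^e$ for the stationary-excess distribution of $F_h$, and $C^e$ for a random variable with this distribution. An integer $k\geq1$ is fixed throughout. Except in Section~\ref{s.exceptional}, we impose the following condition.

\begin{assumption}\label{a.main}
The tail $\Fh$ is regularly varying with index $-1-a$, where $a>0$ and $ja\notin\Z$ for $j=1,\dots,k+1$.
\end{assumption}

If in addition $\Fh(t)=(1+t)^{-1-a}$, we speak of the \emph{Pareto case}; then $\Fe(t)=(1+t)^{-a}$. Other scale parameters reduce to this one by a change of the time unit. We put $\beta=(k+1)a$ and $m=\lfloor a\rfloor$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the arrival process, $F_p$, $F_h$, $k$, and auxiliary parameters that have been fixed, but not on $\eps$, $n$, or $t$.

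\subsection{Preliminaries}\label{s.prelim}
Let $g_p$ and $g$ be the Laplace transforms of the tails $\overline F_p$ and $\Fh$, so that $g=\mu_h\widetilde F^e_h$. Let $\vv(s)$ be the row vector of the LSTs of the stationary workload on the events $\{J=i\}$. Let $\vy$ be the row vector of the probabilities that the system is empty and $J=i$, so that $\vy\ve=1-\rho_\eps$. It is classical \cite{Luc91} that, for $\Re s\geq0$,
\[
 \vv(s)\big(s\mI+\Da+\widetilde G_\eps(s)\Db\big)=s\vy,\qquad \wt(s)=\vv(s)\vd .
\]
With the rational matrix function $\mU(s,b)=(\mD/s+\mI-b\Db)^{-1}$, this reads
\begin{equation}\label{e.transform}
 \vv(s)=\vy\,\mU\big(s,(1-\eps)g_p(s)+\eps g(s)\big).
\end{equation}

\begin{lemma}\label{l.matrix}
There exist $r_0\in(0,1)$, $\eta_0\in(0,\pi/4)$, and $b_0>0$ with the following property. If
\[
 \Omega=\{|s|\leq r_0\}\cup\big\{\big||\arg s|-\pi/2\big|\leq\eta_0\big\}\cup\{|s|\geq1/r_0\},
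\]
then $g_p$ is bounded on $\Omega$, and $\mU(s,g_p(s)+b)$ is analytic and bounded for $s\in\Omega$, $|b|\leq b_0$. Its value at $s=b=0$ is $\ve\vpi/(1-\rho)$.
\end{lemma}

Relative errors are measured against $\psi_\eps$, so we need its size uniformly in $\eps$.

\begin{lemma}\label{l.tail}
There exist $\alpha_1,\alpha_2>0$ such that, for all small $\eps$ and all $t\geq0$,
\[
 c\big(e^{-\alpha_2t}+\eps\Fe(t)\big)\leq\psi_\eps(t)\leq C\big(e^{-\alpha_1t}+\eps\Fe(t)\big).
\]
\end{lemma}

\subsection{The class of corrected phase-type approximations}\label{s.class}
\begin{definition}\label{d.class}
A function on $\Re s>0$ is \emph{$(k,n)$-rational} if it has the form
\[
 \frac{P_0(s)+P_1(s)g(s)+\dots+P_k(s)g(s)^k}{Q(s)},
\]
where $P_0,\dots,P_k$ and $Q\not\equiv0$ are real polynomials of degree at most $n$. Let $A:(0,\infty)\to\R$ be bounded and measurable, with Laplace transform $\widehat A$. We call $A$ a \emph{corrected phase-type approximation with $k$ corrections and $n$ phases} if $s\widehat A(s)$ is $(k,n)$-rational. Taking the infimum over all such $A$, we define
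\[
 \Err_{k,n}(\eps)=\inf_A\ \sup_{t>0}\Big|\frac{A(t)}{\psi_\eps(t)}-1\Big| .
\]
\end{definition}

Let $Y$ be the sum of a phase-type variable and at most $k$ copies of $C^e$, all independent, and let $E(x)$ be an independent exponential variable with rate $x$. The functions $\pr(Y>t)$ and $\pr(t<Y<t+E(x))$ have the Laplace transforms
\begin{equation}\label{e.terms}
 \frac{1-\mathbb Ee^{-sY}}{s}\qquad\text{and}\qquad\frac{\mathbb Ee^{-xY}-\mathbb Ee^{-sY}}{s-x}.
\end{equation}
Hence their linear combinations satisfy Definition~\ref{d.class}, and complex conjugate rates are allowed as well. In particular, the corrected replace and discard approximations of \cite{VAVZ14}, and their simplified versions, belong to the class with $k=1$ and with $n$ independent of $\eps$.

We next separate from $\wt$ the part that the class can reproduce. Fix a real polynomial $R$ in the variable $1/(1+s)$ that has the same Taylor polynomial of degree $m$ at $s=0$ as $g$, and put $g_R=g-R$.

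\begin{proposition}\label{p.decomposition}
For small $\eps$ we have
\begin{equation}\label{e.decomposition}
 \wt(s)=F_\eps(s)+\eps^{k+1}g_R(s)^{k+1}\,\Phi_\eps\big(s,g(s)\big),
\end{equation}
where $F_\eps$ is $(k,C)$-rational with coefficients that have no poles in $\Omega$, and $\Phi_\eps$ is a real rational function of two variables. For every fixed $b_1$ and all sufficiently small $\eps$, the functions $\Phi_\eps(s,b)$ are analytic and uniformly bounded for $s\in\Omega$, $|b|\leq b_1$. Moreover, uniformly in $|b|\leq b_1$,
\[
 \Phi_\eps(s,b)\to\Phi_*:=\big(\lambda/(1-\rho)\big)^{k+1}\qquad\text{as }(s,\eps)\to(0,0).
\]
\end{proposition}

\begin{toybeginning}
Take Poisson arrivals, $k=1$, and the Pareto case with $0<a<1/2$. Then $\mU(s,b)=1/(1-\lambda b)$, and \eqref{e.transform} is the Pollaczek--Khinchine formula. We may take $R=\mu_h$. Put
\[
 \omega_\eps=\frac{\eps\lambda\mu_h}{1-\rho_\eps},\qquad
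 \widetilde w^\circ(s)=\frac{1-\rho_\eps}{1-\eps\lambda\mu_h-(1-\eps)\lambda g_p(s)} .
\]
The latter is the LST of a phase-type variable $W^\circ$, and \eqref{e.decomposition} becomes
\begin{equation}\label{e.toy}
 \wt=\widetilde w^\circ+\omega_\eps(\widetilde F^e_h-1)(\widetilde w^\circ)^2+\omega_\eps^2(\widetilde F^e_h-1)^2(\widetilde w^\circ)^2\,\wt .
\end{equation}
Near the origin, the last term behaves like a constant times $\eps^2s^{2a}$.
\end{toybeginning}

\section{Lower bounds for the relative error}\label{s.lower}
Since $\Phi_*\neq0$, no arrival process removes the last term of \eqref{e.decomposition}. Our first main result quantifies how well that term can be imitated. Recall the constant $c_k$ from \eqref{e.main}.

\begin{theorem}\label{t.lower}
Let Assumption~\ref{a.main} hold.
\begin{enumerate}
\item For every $\theta>0$ there exists $c>0$ such that, for all $n\geq0$,
\[
 \liminf_{\eps\to0}\frac{\Err_{k,n}(\eps)}{\big(\eps\,\Fe(\log1/\eps)\big)^k}\geq c\,e^{-(1+\theta)c_k\sqrt n}.
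\]
\item In the Pareto case there exists $\eps_0>0$ with the following property. For every $\theta>0$ there exists $c>0$ such that, for all $0<\eps\leq\eps_0$ and all $n\geq0$,
\[
 \Err_{k,n}(\eps)\geq c\,\eps^k(\log1/\eps)^{-ka}\,e^{-(1+\theta)c_k\sqrt n}.
\]
\end{enumerate}
\end{theorem}

The first statement requires no smoothness of $F_h$. Under Assumption~\ref{a.main}, it rules out a uniform relative error $O(\eps^{k'})$ with $k'>k$ for every scheme with $k$ corrections and a bounded number of phases. This covers any phase-type base model of bounded size and any adjustment of the coefficients, even one that uses the exact delay distribution.

\begin{remark}
The theorem concerns the supremum over $t$. The relative error in the limit $t\to\infty$ is a much weaker criterion, and in the running example below it is zero. The proof shows that the obstruction arises at delays of order $\log1/\eps$ and beyond.
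\end{remark}

\section{Optimal approximations in the Pareto case}\label{s.upper}
We now show that all three factors of the lower bound are attained, the last one up to the constant $\theta$.

\begin{theorem}\label{t.upper}
In the Pareto case, under Assumption~\ref{a.main}, there exist $\eps_0>0$ and $n_0$ with the following property. For every $\theta\in(0,1)$ there exists $C$ such that, for all $0<\eps\leq\eps_0$ and all $n\geq n_0$,
\[
 \Err_{k,n}(\eps)\leq C\,\eps^k(\log1/\eps)^{-ka}\,e^{-(1-\theta)c_k\sqrt n}.
\]
\end{theorem}

Theorems~\ref{t.lower} and~\ref{t.upper} together give \eqref{e.main}. Solving these inequalities for $n$, we obtain the number of phases that a prescribed accuracy requires.

\begin{corollary}\label{c.phases}
Under the assumptions of Theorem~\ref{t.upper}, let $n_k(\eps,\delta)$ be the least $n$ with $\Err_{k,n}(\eps)\leq\delta$. Then, uniformly in small $\eps$,
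\[
 n_k(\eps,\delta)\sim\frac{\log^2\big(\eps^k(\log1/\eps)^{-ka}/\delta\big)}{\pi^2k(k+1)(k+2)\,a}\qquad\text{as }\ \frac{\eps^k(\log1/\eps)^{-ka}}{\delta}\to\infty .
\]
In particular, $n_1(\eps,\eps^2)\sim(\log1/\eps)^2/(6\pi^2a)$ as $\eps\to0$.
\end{corollary}

An extra correction therefore does more than contribute a factor $\eps$. For fixed small $\eps$, admissible $a$, and $\delta\to0$, two corrections need a quarter of the phases that one correction needs, and three corrections need a tenth.

\begin{toy}
Inverting the first two terms of \eqref{e.toy}, with independent copies $W_1^\circ,W_2^\circ$ of $W^\circ$, gives
\[
 A(t)=\pr(W^\circ>t)+\omega_\eps\big(\pr(W_1^\circ+W_2^\circ+C^e>t)-\pr(W_1^\circ+W_2^\circ>t)\big).
\]
The last term of \eqref{e.toy} is the LST of a signed measure with total variation at most $4\omega_\eps^2$. For $t\geq1$, the inversion formula \eqref{e.inversion} bounds its tail by $C\eps^2t^{-2a}$. Thus $|A(t)-\psi_\eps(t)|\leq C\eps^2(1+t)^{-2a}$. By Lemma~\ref{l.tail}, the uniform relative error of $A$ is $O(\eps(\log1/\eps)^{-a})$, which is the optimal order for a bounded number of phases. In comparison, the relative error of the corrected replace approximation tends to $\eps\lambda|\mu_h-\mu_p|/(1-\rho)$ as $t\to\infty$.

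With more phases, we also approximate the term $s^{2a}$. For a step $h$ and nodes $s_l=e^{lh}$, the rule of Lemma~\ref{l.rule} reads
\[
 s^{2a}\approx\frac{h\sin2\pi a}{\pi}\sum_{l\in\Z}s_l^a\,s\,\frac{s_l^a-s^a}{s_l-s}.
\]
These difference quotients correspond to the second transform in \eqref{e.terms}. So the additional phases are spent on terms of the type $\pr(t<C^e<t+E(x))$. This is the type of term that the simplified approximations of \cite{VAVZ14} leave out.
\end{toy}

\begin{remark}
The approximations in the proof of Theorem~\ref{t.upper} are explicit once the vector $\vy$ is known. Their coefficients have both signs, and we do not claim that they are monotone in $t$ or numerically well conditioned.
\end{remark}

\section{Exceptional tail indices}\label{s.exceptional}
For non-integer $a$, the arithmetic condition in Assumption~\ref{a.main} is exactly what the first part of Theorem~\ref{t.lower} requires.

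\begin{proposition}\label{p.exceptional}
Let $a>0$ be a non-integer with $ja\in\Z$ for some $2\leq j\leq k+1$. Suppose that $g(s)=R_0(s)+R_1(s)s^a$ with real rational functions $R_0$ and $R_1\not\equiv0$. Then there exists $n$ such that $\Err_{k,n}(\eps)=0$ whenever $\rho_\eps<1$. For every such $a$ there is a distribution $F_h$ of this kind whose tail is regularly varying with index $-1-a$.
\end{proposition}

The numerical experiments of \cite{VAVZ14} use a distribution of Abate and Whitt \cite{AW99}. With $b=1/\mu_h$, it has
\[
 g(s)=\frac1{(b+\sqrt s)(1+\sqrt s)}=\frac{b+s-(1+b)\sqrt s}{(b^2-s)(1-s)} .
\]
Proposition~\ref{p.exceptional} applies with $k=1$ and $a=1/2$. Thus, for this benchmark and for every MArP, the exact delay distribution is itself a corrected phase-type approximation in the sense of Definition~\ref{d.class}. The benchmark cannot reveal the barrier of Theorem~\ref{t.lower}.

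\section{Conclusions}\label{s.conclusions}
For shifted Pareto tails with an admissible index and small $\eps$, formula \eqref{e.main} gives the trade-off between accuracy, corrections, and phases. A better choice of coefficients gains a power of $\log1/\eps$. Any further power of $\eps$ costs either another correction or a number of phases of order $(\log1/\eps)^2$. For other regularly varying tails we have proved the lower bound only, and we have not treated integer $a$. The lower bound also does not cover approximations that contain pointwise powers of $F_h^e$, such as those in \cite{ABV20}.

\appendix
\section{Results on approximation theory}\label{appA}
In this appendix $a>0$ satisfies $ja\notin\Z$ for $j=1,\dots,k+1$. Both bounds are governed by the function
\[
 \Lambda(\phi)=2\pi(\kappa+1)\big((k+1-\kappa)\pi-\phi\big),\qquad\kappa=\lfloor k/2\rfloor .
\]
Checking even and odd $k$ separately, we find
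\begin{equation}\label{e.Lambda}
 \Lambda(\pi/2)=\pi^2(k+1)(k+2)/2,\qquad c_k^2=2ka\,\Lambda(\pi/2).
\end{equation}
We begin with the lower bound. Write $z=x+\ii y$ and $\mathcal S=\{x<0,\ |y|<(k+3)\pi\}$.

\begin{theorem}\label{t.core}
There exists $\nu=\nu(k,a)>0$ such that the following holds. Let $f_0=1$, and let $f_1,\dots,f_{k+1}$ be analytic on $\mathcal S$ and real on the real axis, with $|f_j(z)e^{-ajz}-1|\leq\nu$. Let $P_1,\dots,P_{k+1}$ be real polynomials of degree at most $n$ with $\max_{j\geq1}\max_{|\sigma|=1}|P_j(\sigma)|=1$. Let $P_0$ be analytic in the unit disc and real on $(-1,1)$, with $|P_0|\leq C_03^n$. Suppose that $H(z)=\sum_{j=0}^{k+1}P_j(e^z)f_j(z)$ satisfies, for some $\delta>0$,
\begin{equation}\label{e.small}
 |H(z)|\leq\delta\,|P_{k+1}(e^z)|\,\frac{e^{ax}}{\cos y},\qquad x<0,\quad|y|<\pi/2 .
\end{equation}
Then $\delta\geq c\,e^{-(1+\theta)c_k\sqrt n}$ for every $\theta>0$, where $c>0$ depends only on $k$, $a$, $C_0$, and $\theta$.
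\end{theorem}

\begin{proof}
We use Jensen's formula, the Riesz decomposition, and the maximum principle for subharmonic functions; see \cite{Ran95}. Fix $r\in(0,1)$ and $\phi\in(0,\pi/2)$.

\emph{Step 1: a measure of mass about $n$.} The function
\[
 V(\sigma)=\max_{0\leq j\leq k+1}\log\big(|P_j(\sigma)|\,|\sigma|^{aj}\big)
\]
is subharmonic in the unit disc, finite outside a finite set, and at most $n\log3+C$. Let $\mu=\Delta V/(2\pi)$ be its Riesz measure. One of $P_1,\dots,P_{k+1}$, say $b\prod_l(\sigma-\sigma_l)$, has maximum modulus one on the unit circle. Hence $|b|\prod_l\max(1,|\sigma_l|)\geq2^{-n}$. The mean of the logarithm of its modulus over $|\sigma|=r$ equals $\log\big(|b|\prod_l\max(r,|\sigma_l|)\big)$. The mean of $V$ over this circle is therefore at least $-n\log2+(n+\beta)\log r$. By Jensen's formula,
\begin{equation}\label{e.mass}
 \mu_r:=\mu(|\sigma|\leq r)\leq n+\beta+\frac{n\log6+C}{\log(1/r)} .
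\end{equation}
Put $x_1=\log r$ and $v(z)=V(e^z)$. The Riesz measure $\widetilde\mu$ of $v$ on $\{x<x_1\}$ is $2\pi\ii$-periodic, with mass at most $\mu_r$ per period.

\emph{Step 2: $H$ is large on one of $k+2$ sheets.} Clearly,
\begin{equation}\label{e.above}
 \log|H|\leq v+C\qquad\text{on }\mathcal S .
\end{equation}
Put $Y=(k+1)\pi$ and $y_l=Y-2\pi l$ for $l=0,\dots,k+1$. For fixed $x$, the points $x+\ii y_l$ have the same exponential $\sigma$. The vector $(H(x+\ii y_l))_l$ is the image of $(P_j(\sigma)e^{ajx})_j$ under a matrix whose entries are within $\nu$ of $e^{\ii ajy_l}$. Up to a diagonal factor, the matrix $(e^{\ii ajy_l})_{l,j}$ is a Vandermonde matrix with the nodes $e^{-2\pi\ii aj}$, $j=0,\dots,k+1$. These nodes are distinct by the condition on $a$. We choose $\nu$ so small that all the perturbed matrices have uniformly bounded inverses. Since $|H(\bar z)|=|H(z)|$, it follows that for every $x<0$ there is a $y_l\geq0$ with
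\begin{equation}\label{e.sheet}
 \log|H(x+\ii y_l)|\geq v(x+\ii y_l)-C .
\end{equation}

\emph{Step 3: the maximum principle.} Define $x_0$ by $kax_0=\log(\delta/\cos\phi)$, and put $X=x_1-x_0$. Then
\begin{equation}\label{e.deltaX}
 \log(1/\delta)\leq kaX+C,
\end{equation}
so we may assume $X>0$. Since $v(z)\geq\log|P_{k+1}(e^z)|+\beta x$, inequality \eqref{e.small} gives
\begin{equation}\label{e.below}
 \log|H(z)|\leq v(z)-ka(x-x_0)+\log\frac{\cos\phi}{\cos y},\qquad|y|<\pi/2 .
\end{equation}
Let $y_l>0$, so that $y_l\geq\pi$. Let $S_l$ be the strip $\{\phi<y<y_l+\pi\}$, and let $\mathcal G_l(z,\zeta)$ be its Green function, with singularity $-\log|z-\zeta|$. Put $G_l(z)=\int_{S_l}\mathcal G_l(z,\zeta)\,d\widetilde\mu(\zeta)\geq0$. On the rectangle $S_l\cap\{x_0<x<x_1\}$ we have $v=v_l-G_l$ with $v_l$ harmonic, and in particular $v_l\geq v$. With $\alpha=1/(3k+6)$, the function
\[
 \log|H(z)|-v_l(z)+ka(x-x_0)\frac{y_l+\pi-y}{y_l+\pi-\phi}-2kaXe^{\alpha(x-x_1)}\cos\alpha y
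\]
is subharmonic on the rectangle. Its upper limit at the boundary is at most $C$. On the bottom side this follows from \eqref{e.below}, and on the top and left sides from \eqref{e.above}. On the right side it follows from \eqref{e.above} and $\cos\alpha y\geq1/2$. So the function is at most $C$ throughout. If \eqref{e.sheet} holds at a point $x+\ii y_l$ of the rectangle where $v$ is finite, we conclude that
\[
 ka(x-x_0)\leq\frac{y_l+\pi-\phi}{\pi}\,G_l(x+\ii y_l)+C+CXe^{\alpha(x-x_1)} .
\]
The sheet $l$ may vary with $x$, but the outermost sheet dominates the others. Indeed, translation by $2\pi\ii l$ preserves $\widetilde\mu$ and maps $S_l$ into $S_0$. Green functions increase with the domain, so $G_l(x+\ii y_l)\leq G_0(x+\ii Y)$. If instead \eqref{e.sheet} holds with $y_l=0$, then \eqref{e.below} gives $ka(x-x_0)\leq C$ directly. Thus, for all but finitely many $x\in(x_0,x_1)$,
\begin{equation}\label{e.pointwise}
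 ka(x-x_0)\leq\frac{Y+\pi-\phi}{\pi}\,G_0(x+\ii Y)+C+CXe^{\alpha(x-x_1)} .
\end{equation}

\emph{Step 4: integration.} The integral of the Green function of a strip along a horizontal line is $2\pi$ times the Green function of the cross-section. Hence
\[
 \frac{Y+\pi-\phi}{\pi}\int_\R\mathcal G_0(x+\ii Y,\zeta)\,dx=2\pi L(\Im\zeta).
\]
Here $L$ is the continuous function that vanishes outside $(\phi,Y+\pi)$, is linear on $[\phi,Y]$ and on $[Y,Y+\pi]$, and has $L(Y)=Y-\phi$. The periodic function $\sum_{l\in\Z}L(y+2\pi l)$ is convex between consecutive points of $Y+2\pi\Z$. Its maximum is therefore its value at $Y$, which is
\[
 \sum_{l=0}^{\kappa}(Y-2\pi l-\phi)=\frac{\Lambda(\phi)}{2\pi}.
\]
Integrating \eqref{e.pointwise} over $(x_0,x_1)$ now gives $kaX^2/2\leq\Lambda(\phi)\mu_r+CX$. It follows that $kaX\leq\sqrt{2ka\Lambda(\phi)\mu_r}+C$. By \eqref{e.Lambda} and \eqref{e.mass}, this is at most $(1+\theta)c_k\sqrt n+C$ when $r$ is small and $\phi$ is close to $\pi/2$. In view of \eqref{e.deltaX}, the theorem follows.
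\end{proof}

We turn to the construction. Fix $\eta\in(0,\pi/12)$ and put
\[
 \Sigma_\eta=\{s\neq0:\ \pi/2+\eta\leq|\arg s|\leq\pi/2+3\eta\},\qquad\Lambda_\eta=\Lambda(\pi/2+3\eta),\qquad\varsigma=(-1)^{k+1}.
\]
All powers are principal. We first allow infinitely many poles, equally spaced on a logarithmic scale.

\begin{lemma}\label{l.rule}
Let $\gamma\in\R$ satisfy $\gamma-aj\notin\Z$ for $j=0,\dots,k$, and let $\gamma_j$ be the point of $aj+\Z$ in $(\gamma,\gamma+1)$. For $0<h\leq1$ put $s_l=e^{lh}$. There exist real numbers $p_0,\dots,p_k$, depending on $h$, such that the functions
\[
 \tau_{j,l}(s)=h\,p_j\,s_l^{\gamma}\,\frac{(s/s_l)^{\gamma_j}}{1-\varsigma s/s_l},\qquad j=0,\dots,k,\quad l\in\Z,
\]
satisfy, for $s\in\Sigma_\eta$ and with $C$ independent of $h$,
\[
 \sum_{j,l}|\tau_{j,l}(s)|\leq C|s|^\gamma,\qquad\Big|\sum_{j,l}\tau_{j,l}(s)-s^\gamma\Big|\leq Ce^{-\Lambda_\eta/h}|s|^\gamma .
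\]
\end{lemma}

\begin{proof}
Put $\omega=2\pi/h$ and $q=k+1-2\kappa\in\{1,2\}$, and define
\[
 M(\xi)=\prod_{j=0}^k\frac{\sin\pi(\gamma-aj)}{\sin\pi(\xi-aj)}\ \prod_{0<|i|\leq\kappa}\frac{\sin\pi(\xi-\gamma-\ii\, i\omega)}{\sin\pi(-\ii\, i\omega)} ,
\]
where $i$ is an integer index. Then $M(\gamma)=1$, and $M(\gamma+\ii l\omega)=0$ for $0<|l|\leq\kappa$. Moreover, $M(\xi+1)=\varsigma M(\xi)$, and $M$ decays like $e^{-q\pi|\Im\xi|}$. Its poles are the points $\gamma_j+\Z$, and they are simple by the condition on $a$. Put $p_j=-\operatorname{Res}_{\gamma_j}M$. These numbers are real, because $M$ is real on the real axis. They are bounded uniformly in $h$, because for real $\xi$ each factor of the second product has modulus at most $\coth\pi\omega$. On $\Sigma_\eta$ we have $|1-\varsigma s/s_l|\geq c(1+|s|/s_l)$, and the first inequality follows from $0<\gamma_j-\gamma<1$.

For $|\arg s|<\pi$ we have
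\[
 K(s):=\frac1{2\pi\ii}\int_{\Re\xi=\gamma}M(\xi)s^\xi\,d\xi=\sum_{j=0}^k\frac{p_js^{\gamma_j}}{1-\varsigma s}.
\]
For $0<s<1$ this follows by moving the line of integration to the right, and in general by analytic continuation. For $|y|<\pi$, the function $x\mapsto e^{-\gamma(x+\ii y)}K(e^{x+\ii y})$ has the Fourier transform $u\mapsto M(\gamma+\ii u)e^{-uy}$, which is a Schwartz function. Poisson's summation formula gives
\[
 \sum_{j,l}\tau_{j,l}(s)=h\sum_{l\in\Z}s_l^\gamma K(s/s_l)=s^\gamma\sum_{l\in\Z}M(\gamma+\ii l\omega)\,s^{\ii l\omega}.
\]
In the last sum, the term $l=0$ equals one and the terms $0<|l|\leq\kappa$ vanish. For $|l|>\kappa$,
\[
 |M(\gamma+\ii l\omega)|\leq\frac1{\sinh^{k+1}(\pi|l|\omega)}\prod_{i=1}^{\kappa}\frac{\sinh(\pi(|l|-i)\omega)\,\sinh(\pi(|l|+i)\omega)}{\sinh^2(\pi i\omega)}\leq Ce^{-\pi\omega(q|l|+\kappa(\kappa+1))}.
\]
Also $|s^{\ii l\omega}|\leq e^{|l|\omega(\pi/2+3\eta)}$ on $\Sigma_\eta$. The terms with $|l|>\kappa$ therefore sum to at most
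\[
 C\exp\big(-\omega(\kappa+1)((q+\kappa)\pi-\pi/2-3\eta)\big)=Ce^{-\Lambda_\eta/h}.\qedhere
\]
\end{proof}

Next we pass to finitely many poles, whose spacing widens towards the origin. By Hermite interpolation, a polynomial in $1/(1+s)$ can be given any finite Taylor expansions at $s=0$ and at $s=\infty$ simultaneously. Given an integer $N$, we fix a real polynomial $\chi$ in $1/(1+s)$ with $\chi(s)=1+O(s^{3N})$ at zero and $\chi(s)=O(s^{-3N})$ at infinity.

\begin{theorem}\label{t.tapered}
Fix integers $B\geq1$ and $N\geq kaB^2$, and a finite set $\mathcal A\subset[\beta,N)$. For all sufficiently large $X$ there exist real rational functions $R_{\gamma,j}$, $\gamma\in\mathcal A$, $j=0,\dots,k$, with real poles, such that for $s\in\Sigma_\eta$
\begin{align}
 \Big|\chi(s)s^\gamma-\sum_{j=0}^kR_{\gamma,j}(s)s^{aj}\Big|&\leq Ce^{-kaX}\min(|s|^a,|s|^{-1}),\label{e.tap1}\\
 |R_{\gamma,j}(s)s^{aj}|&\leq C|s|^\gamma\min(1,|s|^{-2N}).\label{e.tap2}
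\end{align}
They can be written over one common denominator, with all degrees at most
\begin{equation}\label{e.count}
 \Big(1+\frac1B\Big)\Big(1+\frac2B\Big)\frac{kaX^2}{2\Lambda_\eta}+C .
\end{equation}
The constants do not depend on $X$.
\end{theorem}

\begin{proof}
If $\gamma-aj\in\Z$ for some $j\leq k$, we take $R_{\gamma,j}=\chi(s)s^{\gamma-aj}$ for that $j$ and zero for the others. Assume from now on that this is not the case.

Put $r_i=e^{-iX/B}$ and $\chi_i(s)=\chi(s/r_i)-\chi(s/r_{i+1})$. Then $\chi(s)=\sum_{i=0}^{B-1}\chi_i(s)+\chi(s/r_B)$, and on $\Sigma_\eta$
\begin{equation}\label{e.partition}
 |\chi_i(s)|\leq C\min\big(1,|s/r_{i+1}|^{3N},|r_i/s|^{3N}\big).
\end{equation}
Since $\beta\leq\gamma<N$, we also have, for $0<r\leq1$,
\begin{equation}\label{e.weight}
 |s|^\gamma\min(1,|r/s|^{2N})\leq r^{ka}\min(|s|^a,|s|^{-1}).
\end{equation}
In particular, $\chi(s/r_B)s^\gamma$ is bounded by the right-hand side of \eqref{e.tap1}.

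For $i=0,\dots,B-1$, apply Lemma~\ref{l.rule} with the step $h_i$ given by $\Lambda_\eta/h_i=kaX(1-i/B)$. For large $X$ we have $h_i\leq1$. Denote the nodes by $s^i_l$ and the terms by $\tau^i_{j,l}$. By \eqref{e.partition} and \eqref{e.weight},
\[
 |\chi_i(s)|\,\Big|\sum_{j,l}\tau^i_{j,l}(s)-s^\gamma\Big|\leq Ce^{-\Lambda_\eta/h_i}r_i^{ka}\min(|s|^a,|s|^{-1})=Ce^{-kaX}\min(|s|^a,|s|^{-1}).
\]
To remove the poles far from $[r_{i+1},r_i]$, we multiply $\tau^i_{j,l}$ by
\[
 w^i_l(s)=\begin{cases}1-(\varsigma s/s^i_l)^N,&s^i_l>r_ie^{X/B^2},\\ 1-(\varsigma s^i_l/s)^N,&s^i_l<r_{i+1}e^{-X/B^2},\\ 1,&\text{otherwise},\end{cases}
\]
and we define
\[
 R_{\gamma,j}(s)=s^{-aj}\sum_{i=0}^{B-1}\chi_i(s)\sum_{l\in\Z}w^i_l(s)\tau^i_{j,l}(s).
\]
By \eqref{e.partition} and $N\geq kaB^2$, we have $|\chi_i(w^i_l-1)|\leq Ce^{-kaX}\min(1,|s|^{-2N})$ for all $i$ and $l$. Together with $\sum_{j,l}|\tau^i_{j,l}|\leq C|s|^\gamma$ and \eqref{e.weight} for $r=1$, this proves \eqref{e.tap1} and \eqref{e.tap2}.

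It remains to count. In the first two cases of the definition of $w^i_l$, the function $s^{-aj}w^i_l\tau^i_{j,l}$ is a Laurent polynomial in $s$, with exponents in a range that does not depend on $l$ or $X$. Its coefficients are summable over $l$, because $0<\gamma_j-\gamma<1$. Hence $R_{\gamma,j}$ is rational. It has poles of bounded order at $0$, $\infty$, and $-r_0,\dots,-r_B$. Each pair $(i,l)$ of the third case contributes one further factor $1-\varsigma s/s^i_l$ to the denominator, and these factors do not depend on $\gamma$ or $j$. Their number is at most
\[
 \sum_{i=0}^{B-1}\Big(\frac{(1+2/B)X}{Bh_i}+1\Big)=\Big(1+\frac1B\Big)\Big(1+\frac2B\Big)\frac{kaX^2}{2\Lambda_\eta}+B .\qedhere
\]
\end{proof}

\section{Proofs}\label{appB}
We use Karamata's theorem and Potter's bounds for regularly varying functions \cite[Section~1.5]{BGT87}. In particular, $\Fe(t)\sim t\Fh(t)/(a\mu_h)$ is regularly varying with index $-a$.

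\begin{proof}[Proof of Lemma~\ref{l.matrix}]
We first show that the rational matrix $\mU_0(s)=\mU(s,g_p(s))$ has no pole on the imaginary axis or at infinity. At infinity it tends to $\mI$.

For imaginary $s\neq0$, the number $\zeta=\widetilde F_p(s)$ satisfies $|\zeta|<1$. If $N_t$ counts the arrivals in $(0,t]$, then $\exp(t(\Da+\zeta\Db))$ has the entries $\mathbb E_i[\zeta^{N_t};J_t=j]$, which tend to zero as $t\to\infty$. So all eigenvalues of $\Da+\zeta\Db$ have negative real part, and $\mU_0(s)=s(s\mI+\Da+\zeta\Db)^{-1}$ is finite.

For $s$ near zero, put $\mPi=\ve\vpi$. Since $\mD\mPi=\mathbf 0$, we have
\[
 \mU(s,b)=\big(s(\mI-\mPi)+\mPi\big)\mM(s,b)^{-1},\qquad\mM(s,b)=\mD+(\mI-b\Db)\big(s(\mI-\mPi)+\mPi\big).
\]
Note that $\vpi\mM(0,\mu_p)=(1-\rho)\vpi$. Thus $\mM(0,\mu_p)\mathbf x=\mathbf 0$ implies $\vpi\mathbf x=0$, then $\mD\mathbf x=\mathbf 0$, and then $\mathbf x=\mathbf 0$ by irreducibility. Hence $\mU_0$ is analytic at zero, with $\mU_0(0)=\ve\vpi/(1-\rho)$.

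The functions $\mU_0$ and $g_p$ have finitely many poles, so they are bounded on $\Omega$ for small $r_0$ and $\eta_0$. The lemma follows from $\mU(s,g_p+b)=\mU_0(\mI-b\Db\mU_0)^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.tail}]
By Lemma~\ref{l.matrix} and partial fractions, $\mU_0$ restricted to the imaginary axis is the two-sided transform of a matrix of signed measures on $\R$. Each of them is an atom at zero plus a density bounded by $Ce^{-\alpha_1|t|}$. On the imaginary axis, for small $\eps$,
\[
 \wt=\sum_{j\geq0}\eps^j\,\vy\mU_0\big((g-g_p)\Db\mU_0\big)^j\vd .
\]
The term $j=0$ contributes at most $Ce^{-\alpha_1t}$ to $\psi_\eps(t)$. Each of the $j+1$ factors in the $j$th term corresponds to measures whose total variation is at most $C$ on $\R$ and at most $C\Fe(t)$ on $(t,\infty)$. If a sum of $j+1$ numbers exceeds $t$, then one of them exceeds $t/(j+1)$. By Potter's bounds, the $j$th term thus contributes at most
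\[
 \eps^jC^{j+1}(j+1)\Fe\big(t/(j+1)\big)\leq\eps^jC^{j+2}(j+1)^{a+2}\Fe(t).
\]
Summing over $j\geq1$ gives the upper bound.

For the lower bound, consider a customer in the stationary queue. Suppose that the $j$th previous customer arrived $T_j$ time units earlier, with service time $B_j$. Then $W_\eps\geq\sup_{j\geq1}(B_j-T_j)$. By the ergodic theorem there exists $K$ such that, with probability at least $1/2$, we have $T_j\leq Kj$ for all $j$. By independence,
\[
 \psi_\eps(t)\geq\frac12\Big(1-\exp\Big(-\sum_{j\geq1}\overline G_\eps(t+Kj)\Big)\Big).
\]
The sum is bounded uniformly in $t$ and $\eps$, and it is at least $(1-\eps)\overline F_p(t+K)+\eps\mu_h\Fe(t+K)/K$. Finally, $\overline F_p(t+K)\geq ce^{-\alpha_2t}$ for some $\alpha_2$, and $\Fe(t+K)\geq c\Fe(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.decomposition}]
Put $\mU_\eps(s)=\mU(s,(1-\eps)g_p(s)+\eps R(s))$. This matrix is rational of bounded degree. By Lemma~\ref{l.matrix}, it is uniformly bounded on $\Omega$ for small $\eps$. Equation \eqref{e.transform} gives $\vv=\vy\mU_\eps+\eps g_R\vv\Db\mU_\eps$. Iterating this identity, we obtain \eqref{e.decomposition} with
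\[
 F_\eps=\sum_{j=0}^k(\eps g_R)^j\,\vy\mU_\eps(\Db\mU_\eps)^j\vd,\qquad
 \Phi_\eps(s,b)=\vy\,\mU\big(s,(1-\eps)g_p(s)+\eps b\big)\big(\Db\mU_\eps(s)\big)^{k+1}\vd .
\]
Analyticity and boundedness follow from Lemma~\ref{l.matrix}. As $(s,\eps)\to(0,0)$, every factor $\mU$ tends to $\ve\vpi/(1-\rho)$. The limit $\Phi_*$ follows from $\vy\ve\to1-\rho$, $\vpi\Db\ve=\lambda$, and $\vpi\vd=1$.
\end{proof}

In the Pareto case we need two standard properties of the incomplete gamma function \cite[Sections~8.7 and~8.11]{DLMF}. The first is that
\begin{equation}\label{e.pareto}
 g(s)=e^ss^a\Gamma(-a,s)=\Gamma(-a)s^ae^s+g_0(s),
\end{equation}
where $g_0$ is a real entire function. The second is that $g$ has an asymptotic expansion in positive powers of $1/s$, with real coefficients, as $s\to\infty$ in $|\arg s|\leq3\pi/4$. In particular, $g$ is bounded in that sector.

\begin{proof}[Proof of Theorem~\ref{t.lower}]
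Let $A$ have $k$ corrections, $n$ phases, and uniform relative error at most $\delta>0$. Put $D(t)=\psi_\eps(t)-A(t)$ and $T=(2/\alpha_1)\log(1/\eps)$. By Lemma~\ref{l.tail},
\begin{equation}\label{e.Dtail}
 |D(t)|\leq C\delta\eps\Fe(t),\qquad t\geq T .
\end{equation}
We rescale by $s=\sigma/T$ and verify the hypotheses of Theorem~\ref{t.core}. Write $\ex_j(z)=e^{-z}-\sum_{0\leq l<j}(-z)^l/l!$. For $j\geq1$ and $\Re z\geq0$ we have $|\ex_j(z)|\leq C\min(|z|^j,|z|^{j-1})$.

\emph{Step 1: the functions $f_j$.} Put $b_T=\Gamma(-a)T\Fh(T)$, so that $|b_T|$ is of the same order as $\Fe(\log1/\eps)$. Define
\[
 f(\sigma)=\frac{g_R(\sigma/T)}{b_T},\qquad f_j=f^j\quad(0\leq j\leq k),\qquad f_{k+1}(\sigma)=f(\sigma)^{k+1}\,\frac{\Phi_\eps\big(\sigma/T,g(\sigma/T)\big)}{\Phi_*}.
\]
By the choice of $R$, for $\Re\sigma>0$,
\[
 f(\sigma)=\frac1{\Gamma(-a)}\int_0^\infty\ex_{m+1}(\sigma t)\frac{\Fh(Tt)}{\Fh(T)}\,dt+O\Big(\frac{|\sigma|^{m+1}}{T^{m+1}|b_T|}\Big),
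\]
and $T^{m+1}|b_T|\to\infty$. Fix $0<\alpha<\min(a-m,m+1-a)$. By Potter's bounds and $\Fh\leq1$, the ratio in the integral is at most $Ct^{-1-a}\max(t^\alpha,t^{-\alpha})$ for all $t>0$ and $T\geq1$. Also $\int_0^\infty\ex_{m+1}(\sigma t)t^{-1-a}dt=\Gamma(-a)\sigma^a$. For small $\eps$, the line $\Re s=1/T$ lies in $\Omega$. Dominated convergence and Proposition~\ref{p.decomposition} now give, for $0\leq j\leq k+1$,
\begin{equation}\label{e.fj}
 \lim_{\eps\to0}f_j(\sigma)=\sigma^{aj}\quad(\Re\sigma>0),\qquad|f_j(\sigma)|\leq C|\sigma|^{j(m+1)}\quad(\Re\sigma=1).
\end{equation}

\emph{Step 2: the transform of the error.} We split $s\widehat D(s)=Z(s)+s\int_T^\infty\ex_m(st)D(t)\,dt$, where
\[
 Z(s)=s\int_0^Te^{-st}D(t)\,dt+s\sum_{0\leq l<m}\frac{(-s)^l}{l!}\int_T^\infty t^lD(t)\,dt
\]
is entire. By \eqref{e.Dtail}, the other part has modulus at most $C\delta\eps\Fe(T)I_T(\sigma)$, where
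\[
 I_T(\sigma)=|\sigma|\int_1^\infty|\ex_m(\sigma t)|\frac{\Fe(Tt)}{\Fe(T)}\,dt .
\]
Treating $m=0$ and $m\geq1$ separately, we see that $|\sigma|\int_0^\infty|\ex_m(\sigma t)|t^{-a}dt\leq C|\sigma|^a/\cos(\arg\sigma)$. Potter's bounds and dominated convergence then give
\begin{equation}\label{e.IT}
 \limsup_{\eps\to0}I_T(\sigma)\leq\frac{C|\sigma|^a}{\cos(\arg\sigma)}\quad(\Re\sigma>0),\qquad I_T(\sigma)\leq C|\sigma|^{m+1}\quad(\Re\sigma=1).
\end{equation}
On the other hand, $s\widehat D=1-\wt-s\widehat A$. By \eqref{e.decomposition},
\[
 Z-s\widehat D=Z+\big(F_\eps-1+s\widehat A\,\big)+(\eps b_T)^{k+1}\Phi_*f_{k+1}.
\]
The term in parentheses is a polynomial of degree at most $k$ in $g_R$. Its coefficients are real rational functions with a common denominator $Q$, and all degrees are at most $n'=n+C$. Multiplying the identity by $Q$ and by a suitable real constant, we obtain
\begin{equation}\label{e.H}
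 \Big|\sum_{j=0}^{k+1}P_j(\sigma)f_j(\sigma)\Big|\leq\delta'\,|P_{k+1}(\sigma)|\,I_T(\sigma)\quad(\Re\sigma>0),\qquad\delta'=\frac{C\delta}{\big(\eps\Fe(\log1/\eps)\big)^k}.
\end{equation}
Here $P_1,\dots,P_{k+1}$ are real polynomials of degree at most $n'$, normalized as in Theorem~\ref{t.core}, and $P_{k+1}(\sigma)$ is a nonzero multiple of $Q(\sigma/T)$. The function $P_0$ is a real polynomial of degree at most $n'$ plus a real multiple of $Q(\sigma/T)Z(\sigma/T)$. We have to bound $\delta'$ from below, so we may assume $\delta'\leq1$.

\emph{Step 3: the size of $P_0$.} Put $n''=n'+(k+1)(m+1)$. For $j\geq1$ and $|\sigma|\geq1$, the normalization gives $|P_j(\sigma)|\leq|\sigma|^{n'}$. By \eqref{e.fj}--\eqref{e.H}, we therefore have $|P_0(\sigma)|\leq C|\sigma|^{n''}=C|2-\sigma|^{n''}$ on the line $\Re\sigma=1$. By the form of $Z$, the function $P_0(\sigma)e^\sigma(2-\sigma)^{-n''}$ is analytic and bounded on $\Re\sigma\leq1$. By the Phragm\'en--Lindel\"of principle, it is bounded there by its supremum on the line. Consequently $|P_0|\leq C_03^{n'}$ in the unit disc, where $C_0$ does not depend on $A$, $n$, or $\eps$.

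\emph{Step 4: the Pareto case.} Here $\Fe(Tt)/\Fe(T)\leq2^at^{-a}$ for $T\geq1$, so the first bound in \eqref{e.IT} holds without the upper limit. By \eqref{e.pareto}, $g_R(s)-\Gamma(-a)s^ae^s$ is analytic at zero and is $O(s^{m+1})$. Thus, with $\sigma=e^z$, each $f_j$ continues analytically to $\mathcal S$. Using also Proposition~\ref{p.decomposition}, we see that $f_je^{-ajz}\to1$ uniformly on $\mathcal S$ as $\eps\to0$. So Theorem~\ref{t.core} applies for $\eps\leq\eps_0$, where $\eps_0$ does not depend on $n$ or $\theta$. It gives $\delta'\geq ce^{-(1+\theta)c_k\sqrt{n'}}$. As $\sqrt{n'}\leq\sqrt n+C$, the second statement follows.

\emph{Step 5: the general case.} Fix $n$. Consider any sequence of values $\eps\to0$ and of approximations along which $\delta'\leq1$ converges, say to $\delta_*$. Along a subsequence, the polynomials $P_1,\dots,P_{k+1}$ converge and keep their normalization. By Step~3 and Montel's theorem, we may also assume that $P_0$ converges locally uniformly in the unit disc. By \eqref{e.fj}--\eqref{e.H}, the limits satisfy the hypotheses of Theorem~\ref{t.core} with $f_j(z)=e^{ajz}$, and with any number larger than $C\delta_*$ in place of $\delta$. Hence $\delta_*\geq ce^{-(1+\theta)c_k\sqrt n}$, which proves the first statement.
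\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.upper}]
Choose $\eps_0<1/e$ so small that Lemma~\ref{l.tail} and Proposition~\ref{p.decomposition} apply, with $b_1=1+\sup_{|\arg s|\leq3\pi/4}|g(s)|$. We also require $\eps_0(b_1+\sup_\Omega|g_p|)\leq b_0$. By \eqref{e.transform} and Lemma~\ref{l.matrix}, $\wt$ then extends to a bounded analytic function on $|\arg s|<\pi/2+\eta_0$, and it equals $1+O(|s|^{\min(a,1)})$ at zero. Put $T=\log(1/\eps)$. Fix $\eta\in(0,\eta_0/3)$, an integer $B\geq1$, and an integer
\[
 N\geq\max\big(kaB^2,\ \beta+kaB/\eta\big).
\]
Let $X$ be large. The constants below do not depend on $X$.

\emph{Step 1: reduction to powers.} Consider $g_R^{k+1}\Phi_\eps(s,g)$. By \eqref{e.pareto} and Proposition~\ref{p.decomposition}, near zero it is an analytic function of $(s,s^a)$, bounded on a fixed bidisc uniformly in $\eps$. Because of the factor $g_R^{k+1}$, all exponents in its expansion are at least $\beta$. Near infinity it is a uniformly bounded analytic function of $(1/s,g)$, so it has an asymptotic expansion in $1/s$ that is uniform in $\eps$. Let $R_\eps$ be the polynomial in $1/(1+s)$ of degree less than $2N$ that is $O(s^N)$ at zero and matches this expansion up to $O(s^{-N})$. Its coefficients are real and bounded. Then $u=g_R^{k+1}\Phi_\eps(s,g)-R_\eps$ satisfies, on $\Sigma_\eta$,
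\begin{equation}\label{e.u}
 \Big|u(s)-\sum_{\gamma\in\mathcal A}b_\gamma s^\gamma\Big|\leq C|s|^N\quad(|s|\leq1),\qquad|u(s)|\leq C|s|^{-N}\quad(|s|\geq1).
\end{equation}
Here $\mathcal A=\{i+ja:\ i,j=0,1,\dots\}\cap[\beta,N)$, and the $b_\gamma$ are real with $|b_\gamma|\leq C$.

The function $s^a$ is not at our disposal, so we need a substitute. Choose real polynomials $R_2$ and $R_3$ in $1/(1+s)$ with $R_2=g_0+O(s^{2N})$ and $R_3=e^{-s}/\Gamma(-a)+O(s^N)$ at zero. By \eqref{e.pareto}, the function $g_*=R_3\,(g-R_2)$ satisfies
\begin{equation}\label{e.substitute}
 |g_*(s)s^{-a}-1|\leq C\min(1,|s|^N),\qquad s\in\Sigma_\eta .
\end{equation}

\emph{Step 2: the approximating transform.} With the functions of Theorem~\ref{t.tapered}, define
\[
 F^*(s)=F_\eps(s)+\eps^{k+1}\Big(R_\eps(s)+\sum_{\gamma\in\mathcal A}\sum_{j=0}^kb_\gamma T^{-\gamma}R_{\gamma,j}(Ts)\big(T^ag_*(s)\big)^j\Big).
\]
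This function is $(k,n^*)$-rational, with $n^*$ bounded by an expression of the form \eqref{e.count}. On $\Sigma_\eta$ we have $\wt-F^*=\eps^{k+1}(u_1+u_2)$, where
\begin{align*}
 u_1(s)&=\sum_\gamma b_\gamma T^{-\gamma}\Big(\chi(Ts)(Ts)^\gamma-\sum_jR_{\gamma,j}(Ts)(Ts)^{aj}\Big),\\
 u_2(s)&=u(s)-\chi(Ts)\sum_\gamma b_\gamma s^\gamma+\sum_{\gamma,j}b_\gamma T^{-\gamma}R_{\gamma,j}(Ts)(Ts)^{aj}\Big(1-\big(g_*(s)s^{-a}\big)^j\Big).
\end{align*}
Both functions are analytic on $\Sigma_\eta$. From \eqref{e.tap1}, \eqref{e.tap2}, \eqref{e.u}, \eqref{e.substitute}, and $T\geq1$, we obtain
\begin{align}
 |u_1(s)|&\leq CT^{-\beta}e^{-kaX}\min(|Ts|^a,|Ts|^{-1}),\label{e.u1}\\
 |u_2(s)|&\leq C\min\big(|s|^\beta|Ts|^{N-\beta},\ |s|^\beta,\ |s|^{-N}\big).\label{e.u2}
\end{align}

\emph{Step 3: inversion.} Put $\phi=\pi/2+2\eta$. Let $\mathcal C$ consist of the rays $\arg s=\pm\phi$, oriented upwards, and define
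\[
 \Inv[F](t)=\frac1{2\pi\ii}\int_{\mathcal C}e^{st}F(s)\,\frac{ds}s,\qquad t>0 .
\]
Suppose that $F$ is meromorphic in $|\arg s|\leq\phi$, with finitely many poles and none on $\mathcal C$. Suppose also that $F$ is bounded near infinity and is $O(|s|^c)$ at zero. By Fubini's theorem, the Laplace transform of $\Inv[F]$ at $s'>0$ is $(2\pi\ii)^{-1}\int_{\mathcal C}F(s)\,ds/(s(s'-s))$. Closing the contour to the right, we see that this transform is $F(s')/s'$ minus the principal parts of $F(s')/s'$ at the poles of $F$. In particular,
\begin{equation}\label{e.inversion}
 \psi_\eps=\Inv[1-\wt].
\end{equation}
The function $1-F^*$ also satisfies these hypotheses. Indeed, near zero it is an integer power of $s$ times a convergent power series in $(s,s^a)$. It is $O(|s|^c)$ on $\mathcal C$ by Step~2, so the leading exponent of this expansion is positive. The principal parts add up to a real, strictly proper fraction whose denominator divides that of $F^*$. Hence $s$ times the Laplace transform of $\Inv[1-F^*]$ is $(k,n^*)$-rational. Moreover,
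\begin{equation}\label{e.difference}
 \Inv[1-F^*]-\psi_\eps=\eps^{k+1}\big(\Inv[u_1]+\Inv[u_2]\big).
\end{equation}
Since $|e^{st}|\leq e^{-t|s|\sin\eta}$ on $\Sigma_\eta$, inequality \eqref{e.u1} gives
\begin{equation}\label{e.Iu1}
 |\Inv[u_1](t)|\leq Ce^{-kaX}T^{-\beta}\min\big(1,(T/t)^a\big).
\end{equation}

\emph{Step 4: replacing $\Inv[u_2]$ by a short exponential sum.} We have $\Inv[u_2](t)=\pi^{-1}\Im\int_\R\varphi_t(x)\,dx$, where $\varphi_t(x)=e^{st}u_2(s)$ and $s=e^{x+\ii\phi}$. The function $\varphi_t$ is analytic in $|\Im x|\leq\eta$ and tends to zero uniformly at both ends of this strip. By \eqref{e.u2}, the integral of $|\varphi_t|$ along each horizontal line is at most $C(1+t)^{-\beta}$. By \cite[Theorem~5.1]{TW14}, the trapezoidal rule with step $h$ then has error at most $C(1+t)^{-\beta}/(e^{2\pi\eta/h}-1)$. We take $h=2\pi\eta/(kaX)$, so that this error is at most $Ce^{-kaX}(1+t)^{-\beta}$. We keep only some of the nodes, and define
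\[
 S(t)=\frac h\pi\,\Im\sum_{l:\ |lh+\log T|\leq\eta X/B}\varphi_t(lh).
\]
This is a real sum of at most $2kaX^2/(\pi B)+2$ decaying exponentials.

We estimate the omitted nodes with \eqref{e.u2} and the choice of $N$. Put $t_0=T/(2\alpha_2)$. The nodes with $T|s|<e^{-\eta X/B}$ contribute at most
\[
 Ce^{-(N-\beta)\eta X/B}(1+t)^{-\beta}\leq Ce^{-kaX}(1+t)^{-\beta}.
\]
The nodes with $T|s|>e^{\eta X/B}$ contribute at most $CT^Ne^{-N\eta X/B}\leq CT^Ne^{-kaX}$ for every $t$. For $t\geq t_0$ we have $t|s|\geq ce^{\eta X/B}$ at these nodes, so they contribute at most $Ct^{-\beta}\exp(-ce^{\eta X/B})\leq Ce^{-kaX}t^{-\beta}$.

\emph{Step 5: conclusion.} Let $A=\Inv[1-F^*]-\eps^{k+1}S$. By \eqref{e.difference}, \eqref{e.Iu1}, and Step~4,
\[
 |A(t)-\psi_\eps(t)|\leq C\eps^{k+1}e^{-kaX}\times\begin{cases}T^N,&t<t_0,\\ T^{-ka}t^{-a},&t\geq t_0.\end{cases}
\]
In particular, $A$ is bounded. By Lemma~\ref{l.tail}, $\psi_\eps(t)\geq c\eps^{1/2}$ for $t<t_0$, and $\psi_\eps(t)\geq c\eps t^{-a}$ for $t\geq t_0$. Since $\eps^{1/2}T^{N+ka}\leq C$, the uniform relative error of $A$ is at most $C\eps^kT^{-ka}e^{-kaX}$. The number of phases of $A$ is at most
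\[
 \Big(1+\frac1B\Big)\Big(1+\frac2B\Big)\frac{kaX^2}{2\Lambda_\eta}+\frac{2kaX^2}{\pi B}+C .
\]
Given $\theta$, take $\eta$ small and $B$ large. By \eqref{e.Lambda}, this number is then at most $\big(kaX/((1-\theta)c_k)\big)^2+C_1$ for some constant $C_1$. The choice $kaX=(1-\theta)c_k\sqrt{n-C_1}$ proves the asserted bound for all $n\geq n_0(\theta)$. Finally, let $n_0=n_0(1/2)$. The finitely many $n$ with $n_0\leq n<n_0(\theta)$ are covered by the bound for $\theta=1/2$, after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.exceptional}]
By \eqref{e.transform} and Cramer's rule, $\wt$ is a quotient of two real polynomials in $s$ and $s^a$, with degrees bounded independently of $\eps$. The denominator is not identically zero, because $s\mI+\Da+\widetilde G_\eps(s)\Db$ is invertible for large $s>0$. Since $(s^a)^j$ is rational, the field $\R(s)(s^a)$ has some degree $q\leq j\leq k+1$ over $\R(s)$, with basis $1,s^a,\dots,s^{(q-1)a}$. The coordinates of $\wt$ in this basis solve a nonsingular $q\times q$ linear system over $\R(s)$ whose entries have bounded degree. So they have bounded degree too. Substituting $s^a=(g-R_0)/R_1$ shows that $1-\wt$ is $(k,n)$-rational for some $n$ independent of $\eps$. Thus $A=\psi_\eps$ is admissible.

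For the last claim, take $\Fh(t)=c\int_0^\infty e^{-xt}x^a(1+x)^{-m-2}\,dx$, with $c$ such that $\Fh(0)=1$. Then $\Fh(t)\sim c\,\Gamma(1+a)t^{-1-a}$, and
\[
 g(s)=c\int_0^\infty\frac{x^a\,dx}{(1+x)^{m+2}(x+s)} .
\]
We evaluate this integral with a keyhole contour. The residue at $x=-s$ gives a nonzero real multiple of $s^a(1-s)^{-m-2}$, and the residue at $x=-1$ gives a real rational function of $s$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW99} J.~Abate and W.~Whitt. Explicit M/G/1 waiting-time distributions for a class of long-tail service-time distributions. \emph{Oper. Res. Lett.} 25 (1999), 25--31.
\bibitem{ABV20} H.~Albrecher, M.~Bladt and E.~Vatamidou. Efficient simulation of ruin probabilities when claims are mixtures of heavy and light tails. arXiv:2006.07447 (2020).
\bibitem{BGT87} N.H.~Bingham, C.M.~Goldie and J.L.~Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
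\bibitem{Dar26} D.~Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705 (2026).
\bibitem{GA19} D.J.~Geiger and A.~Adekpedjou. On corrected phase-type approximations of the time value of ruin with heavy tails. \emph{Stat. Risk Model.} 36 (2019), 57--75.
\bibitem{HHT23} A.~Herremans, D.~Huybrechs and L.N.~Trefethen. Resolution of singularities by rational functions. arXiv:2302.02743 (2023).
\bibitem{Luc91} D.M.~Lucantoni. New results on the single server queue with a batch Markovian arrival process. \emph{Stoch. Models} 7 (1991), 1--46.
\bibitem{New64} D.J.~Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{Nut84} J.~Nuttall. Asymptotics of diagonal Hermite--Pad\'e polynomials. \emph{J. Approx. Theory} 42 (1984), 299--386.
\bibitem{DLMF} F.W.J.~Olver et al.\ (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
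\bibitem{OBG11} M.~Olvera-Cravioto, J.~Blanchet and P.~Glynn. On the transition from heavy traffic to heavy tails for the M/G/1 queue: the regularly varying case. \emph{Ann. Appl. Probab.} 21 (2011), 645--668.
\bibitem{PV20} Z.~Palmowski and E.~Vatamidou. Phase-type approximations perturbed by a heavy-tailed component for the Gerber--Shiu function of risk processes with two-sided jumps. arXiv:2006.07463 (2020).
\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Sta93} H.~Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Bull. Amer. Math. Soc.} 28 (1993), 116--122.
\bibitem{TW14} L.N.~Trefethen and J.A.C.~Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56 (2014), 385--458.
\bibitem{VAVZ13} E.~Vatamidou, I.J.B.F.~Adan, M.~Vlasiou and B.~Zwart. Corrected phase-type approximations of heavy-tailed risk models using perturbation analysis. \emph{Insurance Math. Econom.} 53 (2013), 366--378.
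\bibitem{VAVZ14} E.~Vatamidou, I.J.B.F.~Adan, M.~Vlasiou and B.~Zwart. Corrected phase-type approximations of heavy-tailed queueing models in a Markovian environment. arXiv:1405.4853 (2014).
\bibitem{VAVZacc} E.~Vatamidou, I.J.B.F.~Adan, M.~Vlasiou and B.~Zwart. On the accuracy of phase-type approximations of heavy-tailed risk models. \emph{Scand. Actuar. J.} (2014), 510--534.
\end{thebibliography}

\end{document}
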